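\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,natbib,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{exmpl}{Example}
\newtheorem{defn}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\vc}{\mathrm{vc}}

\title{Tight Bounds for Agnostic Robust Learning Using ERM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

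\begin{abstract}
A robust classifier must be correct on all $k$ perturbations of a test example, whereas empirical risk minimization (ERM) only counts mistakes one at a time. \citet{ABMS} showed that an ERM oracle for a class of VC dimension $d$ nevertheless suffices to reach robust risk $2\OPT+\eps$, using $\tilde O(d\ln^2k/\eps^4)$ samples and $O(\ln k/\eps^2)$ oracle calls. Learners with optimal sample complexity have since been found, but they need an oracle for the robust loss itself. How much is lost by having only plain ERM?

We obtain robust risk $\OPT+\eps$ from $O(d\ln k/\eps^2)$ samples and $O(\ln k/\eps^2)$ ERM calls. We prove that this number of calls is optimal, even for improper learners with arbitrarily many samples. With $O(\ln k\ln\ln k)$ times as many calls, we reach the optimal sample size $O(d/\eps^2)$. We then turn to multi-robustness, where the factor $2$ cannot be removed: already for two groups, a single classifier that beats it requires exponentially many ERM calls.
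\end{abstract}

\section{Introduction}

An adversary who perturbs inputs at test time needs only one perturbation on which the classifier errs. The robust loss of an example is therefore a maximum over its perturbations, while standard training procedures minimize a weighted sum of errors. A reduction from the first objective to the second lets existing training procedures be reused for robust learning.

Such reductions are most natural when each input has a finite number $k$ of perturbations. Patch attacks on images are an example: the masking defense of \citet{Xiang} reduces them to a polynomial number of masked copies of each image. \citet{ABMS} studied this problem in the agnostic setting, where the best robust risk $\OPT$ in the class is positive. They showed that one ERM call on the augmented dataset can fail badly. They also showed that a majority vote over the hypotheses produced by the algorithm of \citet{FMS} has robust risk at most $2\OPT+\eps$. This leaves three quantities to be determined: the approximation factor, the number of samples, and the number of oracle calls.

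\paragraph{Our Contributions}
In Section~\ref{sec:single} we determine each of the three, as summarized in Table~\ref{tab}. Theorem~\ref{thm:main}(a) keeps the number of calls of \citet{ABMS}, removes the factor $2$, and improves the sample size quadratically in both $1/\eps$ and $\ln k$. Theorem~\ref{thm:lower} shows that this number of calls is optimal. Theorem~\ref{thm:main}(b) removes $k$ from the sample size, which then matches the lower bound for non-robust learning. Its number of calls is still optimal in $\eps$.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & Robust risk & Samples & ERM calls\\
\midrule
\citet{ABMS} & $2\OPT+\eps$ & $\tilde O(d\ln^2k/\eps^4)$ & $O(\ln k/\eps^2)$\\
\citet{HS} & $\OPT+\eps$ & $O(d/\eps^2)$ & needs a robust ERM oracle\\
\midrule
Theorem~\ref{thm:main}(a) & $\OPT+\eps$ & $O(d\ln k/\eps^2)$ & $O(\ln k/\eps^2)$\\
Theorem~\ref{thm:main}(b) & $\OPT+\eps$ & $O(d/\eps^2)$ & $O(\ln^2k\,\ln\ln k/\eps^2)$\\
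Theorem~\ref{thm:lower} & $\OPT+\eps$ & any number & $\Omega(\ln k/\eps^2)$\\
\bottomrule
\end{tabular}
\caption{Agnostic robust learning with VC dimension $d$ and $k$ perturbations, at constant confidence.}
\label{tab}
\end{table}

In Section~\ref{sec:multi} we consider multi-robustness, where the robust loss must be small on each of $g$ groups. We reduce the number of calls from $O(\ln g\ln k/\eps^4)$ to $O(\ln(gk)/\eps^2)$. We also prove that the factor $2$, which disappears for one group, is unavoidable for two.

\subsection{Related Work}

\paragraph{Robust Learning using ERM}
\citet{FMS} use multiplicative weights and ERM to find a mixture of hypotheses that does well against an adversary who cannot see which hypothesis is drawn. \citet{AKM} extend their generalization bounds to VC classes. \citet{MHS20} reduce robust learning to non-robust learning in the realizable case and prove an $\Omega(\ln k)$ lower bound on the number of calls.

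\paragraph{Sample Complexity of Robust Learning}
\citet{MHS19} showed that VC classes are robustly learnable for arbitrary perturbation sets, though only improperly. \citet{M26} and \citet{HS} obtained sample sizes linear in $d$ by bagging \citep{Breiman}, and the latter work gives the optimal agnostic rate. Both call a \emph{robust} ERM oracle, which minimizes the empirical robust loss over the class. Section~\ref{sec:compare} compares these results with ours and lists the ideas we borrow.

\paragraph{Multi-group Learning}
Multi-robustness was introduced by \citet{ABMS}. For the non-robust loss, \citet{LMZ} show that turning a randomized multi-distribution predictor into a deterministic one is computationally hard. Our lower bound is unconditional and counts oracle calls.

\section{Setup and Notation}

Let $\cX$ be an instance space and $\cY=\{0,1\}$. Each $x$ has a known set of perturbations $\cU(x)\subseteq\cX$ with $1\le|\cU(x)|\le k$, where $k\ge2$. For $f:\cX\to[0,1]$ and an example $\xi=(x,y)$, define
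\[
c_f(\xi,z)=|f(z)-y|,\qquad \ell_f(\xi)=\max_{z\in\cU(x)}c_f(\xi,z),\qquad R(f)=\E_{\xi\sim\cD}\,\ell_f(\xi),
\]
where $\cD$ is the unknown data distribution. The function $c_f$ is affine in $f$. When $f$ is binary, $R(f)$ is its robust risk.

Let $\cH\subseteq\cY^\cX$ have VC dimension $d\ge1$, and let $\cF$ be the set of finite convex combinations of members of $\cH$. The benchmarks are
\[
\OPT_\cF=\inf_{f\in\cF}R(f)\ \le\ \OPT_\cH=\inf_{h\in\cH}R(h).
\]
An \emph{ERM oracle} is a fixed map that takes a finitely supported distribution on $\cX\times\cY$ and returns some $h\in\cH$ of least $0/1$ error under it.

We write $\mu[\varphi]$ for the mean of $\varphi$ under $\mu$, and we identify a sample with its empirical distribution. The letter $C$ denotes an absolute constant that may change between occurrences. We make the usual measurability assumptions.

\begin{defn}[Width]
A class $\cV$ of real functions has width $v$ if $\E_\sigma\sup_{\varphi\in\cV}|\sum_{i\le s}\sigma_i\varphi(w_i)|\le\sqrt{vs}$ for every finite sequence of points $w_1,\dots,w_s$, where the $\sigma_i$ are independent uniform signs. We put $\|\mu-\mu'\|_\cV=\sup_{\varphi\in\cV}|\mu[\varphi]-\mu'[\varphi]|$.
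\end{defn}

Besides standard concentration inequalities, we use three textbook facts \citep{LT,Vershynin,CL}.
\begin{itemize}
\item[(F1)] The class $\{c_f:f\in\cF\}$ has width $Cd$. Composing a class with an $L$-Lipschitz map that fixes $0$ multiplies its width by at most $4L^2$.
\item[(F2)] If $\cV$ is $[0,1]$-valued with width $v$ and $A\sim\mu^s$, then $\E\|A-\mu\|_\cV\le2\sqrt{v/s}$ and $\Pr[\|A-\mu\|_\cV>2\sqrt{v/s}+a]\le e^{-2sa^2}$.
\item[(F3)] Consider at most $k$ actions with gains in $[0,1]$, and weight each action by $\exp(2\alpha\cdot\text{its past total gain})$. After $T\ge\ln k/\alpha^2$ rounds, the average gain of the best action exceeds that of the normalized weights by at most $\alpha$.
\end{itemize}

\section{Reaching the Optimal Robust Loss Using an ERM Oracle}\label{sec:single}

Algorithm~\ref{alg:fms} is the algorithm of \citet{FMS}, written with exponential weights. We begin with an example showing that a majority vote over its hypotheses can really lose a factor of $2$.

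\begin{algorithm}[ht]
\caption{\citet*{FMS}}\label{alg:fms}
\begin{algorithmic}[1]
\REQUIRE a sample $A$ and an accuracy $\alpha\in(0,1)$
\FOR{$t=1,\dots,T=\lceil\ln k/\alpha^2\rceil$}
\STATE For $\xi=(x,y)\in A$ and $z\in\cU(x)$, let $P^t_\xi(z)\propto\exp\big(2\alpha\sum_{s<t}c_{h_s}(\xi,z)\big)$.
\STATE Let $h_t$ be the ERM for the law of $(z,y)$, where $\xi=(x,y)\sim A$ and $z\sim P^t_\xi$.
\ENDFOR
\ENSURE $f_A=\frac1T\sum_th_t$
\end{algorithmic}
\end{algorithm}

\begin{exmpl}
Let $k=2r+1\ge5$. Take $k$ positive examples, each with its own $k$ perturbations indexed by $\mathbb Z_k$. For each $i\in\mathbb Z_k$, the class contains a hypothesis that is correct exactly on the perturbations $i+1,\dots,i+r$ of every example. It also contains $h^*$, which is wrong on all perturbations of $r+2$ examples and correct elsewhere.

Until $h^*$ is returned, all examples carry the same weights. Some cyclic hypothesis then has weighted error at most $(r+1)/k$, so $h^*$ is never returned. The mean of $f_A$ over each perturbation set is therefore $r/k<1/2$. The majority vote has robust loss $1$, while $h^*$ has robust loss $(r+2)/k$, which tends to $1/2$.
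\end{exmpl}

We therefore learn the voting threshold. Given $f_1,\dots,f_J\in\cF$ and a fresh sample, the procedure $\Round$ returns the classifier of least empirical robust loss among
\[
z\mapsto\ind[f_i(z)\ge\theta],\qquad i\le J,\quad\theta\in(0,1].
\]
It makes no oracle calls. To remove $k$ from the sample size, we also average a few runs on bootstrap samples, as in Algorithm~\ref{alg:bag}.

\begin{algorithm}[ht]
\caption{Bagging Algorithm~\ref{alg:fms}}\label{alg:bag}
\begin{algorithmic}[1]
\REQUIRE examples $\xi_1,\dots,\xi_{2n}$, an accuracy $\alpha$, and a number of bags $N$
\STATE Draw $t$ uniformly from $\{n,\dots,2n-1\}$. Let $\cD_t$ be the empirical distribution of $\xi_1,\dots,\xi_t$.
\STATE Draw independent bags $A_1,\dots,A_N\sim\cD_t^n$ and run Algorithm~\ref{alg:fms} on each.
\ENSURE $\bar f=\frac1N\sum_bf_{A_b}$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
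Let $\eps,\delta\in(0,1/2]$, and let $\alpha$ be a sufficiently small constant multiple of $\eps$. For every $\cH$, $\cU$, $\cD$ and every ERM oracle, each learner below outputs a classifier $\hat h:\cX\to\cY$ that with probability at least $1-\delta$ satisfies
\[
\E_{(x,y)\sim\cD}\Big[\max_{z\in\cU(x)}\ind[\hat h(z)\ne y]\Big]\ \le\ \OPT_\cF+\eps\ \le\ \OPT_\cH+\eps .
\]
\begin{itemize}
\item[(a)] Run Algorithm~\ref{alg:fms} once and apply $\Round$. This takes
\[
O\Big(\frac{d\ln k+\ln(1/\delta)}{\eps^2}\Big)\text{ samples and }O\Big(\frac{\ln k}{\eps^2}\Big)\text{ ERM calls.}
\]
\item[(b)] Run Algorithm~\ref{alg:bag} independently $O(\ln(1/\delta))$ times on one sample, with $N=\lceil\ln k\cdot\ln\ln(8k)\rceil$, and apply $\Round$. This takes
\[
O\Big(\frac{d+\ln(1/\delta)}{\eps^2}\Big)\text{ samples and }O\Big(\frac{\ln^2k\,\ln\ln(8k)\,\ln(1/\delta)}{\eps^2}\Big)\text{ ERM calls.}
\]
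\end{itemize}
\end{thm}

\begin{rem}
The output is one deterministic classifier, as the masking defense of \citet{Xiang} requires. The sample size in (b) is optimal already when $\cU(x)=\{x\}$ \citep{AB}.
\end{rem}

For the lower bound, an \emph{$(m,T)$-learner} is any randomized procedure that is given $\cX$, $\cU$ and $m$ samples, makes at most $T$ adaptive ERM calls, and then outputs a function $\cX\to\cY$. Its queries may have any size, it sees each returned hypothesis in full, and its computation is unlimited. It has no other access to $\cH$. An \emph{instance} consists of $\cX,\cU,\cH,\cD$ and an ERM oracle.

\begin{thm}\label{thm:lower}
Let $k\ge2$, $\eps\in(0,1/8]$ and $1\le T\le\frac{\ln((k+1)/2)}{86\eps^2}$. For every $m$ and every $(m,T)$-learner, there is a finite instance with $|\cU(x)|\le k$ and $\vc(\cH)\le Ck\ln(2T)$ on which $R(\hat h)>\OPT_\cH+\eps$ with probability at least $3/4$.
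\end{thm}

The bound on $\vc(\cH)$ does not depend on $m$. The theorem thus applies to every sample size that is a function of $d$, $k$ and $\eps$.

\subsection{Comparison with prior work}\label{sec:compare}

\paragraph{Results}
\citet{AKM} learn a mixture with $R(f)\le\OPT_\cF+\eps$ from $\tilde O(kd/\eps^2)$ samples, and they ask whether about $d\ln k/\eps^2$ samples suffice. The proof of Theorem~\ref{thm:main}(a) shows that they suffice for Algorithm~\ref{alg:fms} itself, with no further logarithms.

\citet{HS} obtain the sample size of Theorem~\ref{thm:main}(b) from a robust ERM oracle. They also handle infinite perturbation sets and prove a first-order bound, which we do not. Their oracle cannot be simulated with few ERM calls (Remark~\ref{rem:rerm}). One could run Algorithm~\ref{alg:fms} in its place. However, approximating the bagged average to within $\eps$ on $k$ points takes about $\ln k/\eps^2$ bags, and hence $\ln^2k/\eps^4$ calls. In Theorem~\ref{thm:main}(b) the number of bags does not depend on $\eps$.

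The oracle lower bounds of \citet{MHS20} and \citet{M26} concern the realizable case and do not grow as $\eps\to0$.

\paragraph{Techniques}
Thresholding is not new. \citet{Gnecco} show that a randomized binary classifier is matched by one of its level sets, and \citet{HS} select a threshold on held-out data. Splitting a convex loss into an affine part and a nonnegative remainder follows \citet{CLY}. Lemma~\ref{lem:transfer} combines the leave-one-out comparison of \citet{M26}, applied here to finitely many bags, with the prefix averaging of \citet{ACSZ}. The main new steps in the upper bound are Lemmas~\ref{lem:tail} and~\ref{lem:bags}. The first applies Maurey's sampling method on the dual side, in the spirit of \citet{BPST}. The lower bound uses independent noisy hypotheses, as in the boosting lower bound of \citet{Freund}, and randomly named points, as in \citet{M26}.

\subsection{Proof of Theorem~\ref{thm:main}}

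We state the lemmas and derive the theorem from them. The lemmas are proved in Appendix~\ref{app}. The first one shows that it is enough to find a good mixture.

\begin{lem}[Rounding]\label{lem:round}
For every $f:\cX\to[0,1]$ and every $\xi$, we have $\int_0^1\ell_{\ind[f\ge\theta]}(\xi)\,d\theta=\ell_f(\xi)$. Given $n$ fresh examples, $\Round$ returns with probability at least $1-\delta$ a classifier with $R(\hat h)\le\min_iR(f_i)+C\sqrt{\ln(J/\delta)/n}$.
\end{lem}

Next we compare the adversary's best response with one fixed, nearly optimal strategy $P^*$, which is used only in the analysis. Given distributions $P^*_\xi$ on $\cU(x)$, define
\[
\lambda_f(\xi)=\E_{z\sim P^*_\xi}c_f(\xi,z),\qquad u_f(\xi,z)=\big(c_f(\xi,z)-\lambda_f(\xi)\big)_+,\qquad B_f(\xi)=\max_{z\in\cU(x)}u_f(\xi,z).
\]
Then $\ell_f=\lambda_f+B_f$. Fix $f^\circ\in\cF$ with $R(f^\circ)\le\OPT_\cF+\alpha$. Let $\cV_0=\{\lambda_f:f\in\cF\}\cup\{\ell_{f^\circ}\}$ and $\Delta(A)=\|A-\cD\|_{\cV_0}$.

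\begin{lem}[Decomposition]\label{lem:split}
The classes $\cV_0$ and $\{u_f:f\in\cF\}$ have width $Cd$. There is a choice of $P^*$, independent of the sample, such that every finite sample $A$ satisfies
\[
\cD[\lambda_{f_A}]\le\OPT_\cF+2\alpha+2\Delta(A)\qquad\text{and}\qquad A[B_{f_A}]\le4\alpha+2\Delta(A).
\]
\end{lem}

We fix this $P^*$ from now on. The affine part $\lambda_f$ generalizes at a rate that does not involve $k$. The remainder $B_f$ is nonnegative and small on the sample, so we may lose constant factors in bounding it. We do so at each \emph{level} $\gamma_j=2^j\alpha$, where $j$ always ranges over the integers $j\ge0$ with $\gamma_j\le1$. For every $b\in[0,1]$,
\begin{equation}\label{eq:dyadic}
b\le\alpha+\sum_j\gamma_j\ind[b\ge\gamma_j]\qquad\text{and}\qquad\sum_j\gamma_j\ind[b>\gamma_j/2]\le4b .
\end{equation}

\begin{lem}[One level]\label{lem:tail}
Let $\mu$ be a distribution on tuples $\omega=(\xi,z_1,\dots,z_K)$ with $z_i\in\cU(x)$, and put $B'_f(\omega)=\max_{i\le K}u_f(\xi,z_i)$. Let $n\ge d/\alpha^2$ and $s\ge1$, and fix a level $j$. With probability at least $1-e^{-s}$ over $A\sim\mu^n$, every $f\in\cF$ satisfies
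\[
\mu(B'_f\ge\gamma_j)\le8\,A(B'_f>\gamma_j/2)+C\Big(\frac{j+1}{4^j}+\frac{d\ln K}{n\gamma_j^2}+\frac sn\Big).
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $A\sim\cD^n$ with $n=\lceil(2d\ln k+\ln(1/\delta))/\alpha^2\rceil$. Apply Lemma~\ref{lem:tail} at each level, with $z_1,\dots,z_k$ listing $\cU(x)$ (repetitions allowed) and $s_j=\ln(2/(\delta\gamma_j))$. The failure probabilities sum to at most $\delta$, and $\sum_j\gamma_js_j\le C\ln(1/\delta)$. Multiplying by $\gamma_j$, summing, and using \eqref{eq:dyadic} gives, for all $f\in\cF$,
\[
\cD[B_f]\le32A[B_f]+C\Big(\alpha+\frac{d\ln k}{n\alpha}+\frac{\ln(1/\delta)}n\Big)\le32A[B_f]+C\alpha .
\]
By (F2), $\Delta(A)\le C\alpha$ with probability at least $1-\delta$. Lemma~\ref{lem:split} then yields
\[
R(f_A)=\cD[\lambda_{f_A}]+\cD[B_{f_A}]\le\OPT_\cF+C\alpha.
\]
Apply Lemma~\ref{lem:round} with $n$ more examples, and replace $\delta$ by $\delta/3$.
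\end{proof}

For part (b), define the remainder of a collection of bags by
\[
\Psi_{A_1,\dots,A_N}(\xi)=\max_{z\in\cU(x)}\frac1N\sum_{b=1}^Nu_{f_{A_b}}(\xi,z).
\]
The adversary must now use the same perturbation against all bags. The next lemma shows that the bags then share the $\ln k$ cost of that choice.

\begin{lem}[Independent bags]\label{lem:bags}
Let $n\ge\frac d{\alpha^2}\big(1+\frac{\ln k\,\ln(2N)}N\big)$. For any distribution $\mu$ on examples and independent $A_1,\dots,A_N\sim\mu^n$,
\[
\E\,\mu[\Psi_{A_1,\dots,A_N}]\le128\,\E\,A_1[B_{f_{A_1}}]+C\alpha .
\]
\end{lem}

Bootstrap samples are independent samples from $\cD_t$, so this bounds $\Psi$ on the training data. Nonnegativity lets us transfer the bound to $\cD$. Let $\phi_t(\xi)$ be the expectation of $\Psi_{A_1,\dots,A_N}(\xi)$ over independent bags drawn from $\cD_t^n$.

\begin{lem}[Transfer]\label{lem:transfer}
With probability at least $1-2\delta$ over $(\xi_1,\dots,\xi_{2n})\sim\cD^{2n}$,
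\[
\frac1n\sum_{t=n}^{2n-1}\cD[\phi_t]\le\frac en\sum_{t=n+1}^{2n}\cD_t[\phi_t]+C\sqrt{\frac{\ln(1/\delta)}n}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Our choice of $N$ has $\ln k\ln(2N)/N\le C$. Hence some $n=O((d+\ln(1/\delta))/\alpha^2)$ satisfies both $n\ge\ln(1/\delta)/\alpha^2$ and the condition of Lemma~\ref{lem:bags}.

Let $\bar\Delta=\frac1n\sum_{t=n}^{2n}\Delta(\cD_t)$. Its mean is at most $C\alpha$ by (F2), and changing one example changes it by at most $2/n$. By McDiarmid's inequality, $\bar\Delta\le C\alpha$ with probability at least $1-\delta$. Fix a sample for which this bound and Lemma~\ref{lem:transfer} hold.

For a bag $A\sim\cD_t^n$, (F2) and the triangle inequality give $\E\Delta(A)\le\Delta(\cD_t)+C\alpha$. Lemma~\ref{lem:split}, together with Lemma~\ref{lem:bags} for $\mu=\cD_t$, therefore gives
\[
\E\,\cD[\lambda_{f_A}]\le\OPT_\cF+2\Delta(\cD_t)+C\alpha,\qquad \cD_t[\phi_t]\le256\Delta(\cD_t)+C\alpha .
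\]
Since $c_f$ is affine and $c_f\le\lambda_f+u_f$, the output of Algorithm~\ref{alg:bag} satisfies $\ell_{\bar f}\le\frac1N\sum_b\lambda_{f_{A_b}}+\Psi_{A_1,\dots,A_N}$. Averaging over $t$ and the bags, and using Lemma~\ref{lem:transfer}, we get
\[
\E R(\bar f)\le\OPT_\cF+C\bar\Delta+C\alpha\le\OPT_\cF+C'\alpha
\]
for an absolute constant $C'$. Always $R(\bar f)\ge\OPT_\cF$, because $\bar f\in\cF$. By Markov's inequality, each run has $R(\bar f)\le\OPT_\cF+2C'\alpha$ with probability at least $1/2$. One of $J=\lceil\log_2(1/\delta)\rceil$ runs thus succeeds with probability at least $1-\delta$. Apply Lemma~\ref{lem:round} with $n$ more examples, and replace $\delta$ by $\delta/5$. The learner uses $3n$ examples and $JN\lceil\ln k/\alpha^2\rceil$ calls.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The hard class contains one hypothesis $h^*$ whose errors are concentrated on a $p$ fraction of the examples. It also contains many decoys, each wrong on each perturbation independently with probability $p$. We show that even an exact ERM oracle is unlikely to return $h^*$, so the learner has only $T$ noisy votes on the label of each point. The outcome is the following lemma, proved in Appendix~\ref{app:hard}.

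\begin{lem}[Hard instances]\label{lem:hard}
Let $k\ge2$, $T\ge1$, $p\in[1/4,1/2]$, $\tau>0$ and $\kappa=\big(1+\frac{(1-2p)^2}{p(1-p)}\big)^T$. For every $(m,T)$-learner there is a finite instance with $|\cU(x)|\le k$ and $\vc(\cH)\le Ck\ln(2T)$ such that:
\begin{itemize}
\item[(i)] The label is a function of $x$, and each label has probability at least $1/2-\tau$. Some $h^*\in\cH$ has robust risk at most $p+\tau$ conditionally on each label.
\item[(ii)] With probability at least $3/4$, the robust risks of $\hat h$ conditionally on $y=1$ and on $y=0$ are at least $1-a^k-\tau$ and $1-b^k-\tau$. Here $a,b\in[0,1]$ satisfy $a^2\le\kappa(1-b)$ and $b^2\le\kappa(1-a)$, and also $a+b=1$ if $p=1/2$.
\end{itemize}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $p=1/2-2\eps$ and $\tau=\eps/4$. Since $p(1-p)\ge3/16$, we have $\kappa\le e^{86\eps^2T}\le(k+1)/2$. We claim that $a^k+b^k\le1$. This is clear if both terms are at most $1/2$. Otherwise we may assume by symmetry that $b^k>1/2$, and then
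\[
1-b^k=(1-b)\sum_{i=0}^{k-1}b^i\ge(1-b)\frac{k+1}2\ge a^2\ge a^k .
\]
Thus $R(\hat h)\ge(1/2-\tau)(1-2\tau)\ge1/2-\eps/2$, whereas $\OPT_\cH+\eps\le1/2-3\eps/4$.
\end{proof}

\section{Multi-robustness on a Collection of Groups}\label{sec:multi}

Let $G_1,\dots,G_g\subseteq\cX$ be possibly overlapping groups, each of probability at least $\rho$. Define
\[
R_j(f)=\E[\ell_f(\xi)\mid x\in G_j],\qquad\OPT_{\max}=\inf_{h\in\cH}\max_jR_j(h).
\]
The following are the population versions of two notions of \citet{ABMS}.

\begin{defn}[Multi-robustness]
A classifier $h$ is $\beta$-multi-robust if $\max_jR_j(h)\le\beta(\OPT_{\max}+\eps)$. Classifiers $h_1,\dots,h_T$ are multi-robust on average if $\max_j\frac1T\sum_iR_j(h_i)\le\OPT_{\max}+\eps$.
\end{defn}

\paragraph{Summary of Results.}
\citet{ABMS} use two nested layers of boosting, with $O(\ln g\ln k/\eps^4)$ calls in total. Their sample sizes scale as $\eps^{-4}$ for the average guarantee and as $\eps^{-6}$ for $\beta=2$. Theorem~\ref{thm:multi} obtains both guarantees from a single loop, with calls and samples scaling as $\eps^{-2}$. As in their work, group membership is not used at test time. Theorem~\ref{thm:two} shows that $\beta=2$ cannot be improved.

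\subsection{A single layer of boosting}

Let $S_j$ be the part of the sample that lies in $G_j$. We modify Algorithm~\ref{alg:fms} so that it also keeps weights on the groups:
\[
q^t_j\propto\exp\Big(2\alpha\sum_{s<t}w^s_j\Big),\qquad w^t_j=\E_{\xi\sim S_j}\E_{z\sim P^t_\xi}c_{h_t}(\xi,z).
\]
In round $t$ the oracle is called on the law of $(z,y)$, where $j\sim q^t$, $\xi\sim S_j$ and $z\sim P^t_\xi$. We take $\alpha=\eps/4$, run $T=\lceil\ln(gk)/\alpha^2\rceil$ rounds, and output $f=\frac1T\sum_th_t$.

\begin{thm}\label{thm:multi}
With $O(\ln(gk)/\eps^2)$ ERM calls and $m=\tilde O\big(\frac{d\ln^2k+\ln(g/\delta)}{\rho\eps^2}\big)$ samples, the following holds with probability at least $1-\delta$. The classifiers $\ind[f\ge i/T]$, $i=1,\dots,T$, are multi-robust on average, and $\ind[f\ge1/2]$ is $2$-multi-robust. Here $\tilde O$ hides factors polylogarithmic in $d$, $\ln k$ and $1/\eps$.
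\end{thm}

\begin{proof}
Apply (F3) to the perturbations of each example, then (F3) to the groups, and then the optimality of $h_t$. For every $j$ and every $h\in\cH$,
\[
S_j[\ell_f]\le\frac1T\sum_tw^t_j+\alpha\le\frac1T\sum_t\sum_iq^t_iw^t_i+2\alpha\le\max_iS_i[\ell_h]+2\alpha .
\]

Generalization follows from a standard covering argument. On the perturbations of $n$ fixed examples, $\cH$ has at most $(nk+1)^d$ patterns. Let $f_0\in\cF$, and let $f'$ be the average of $r$ hypotheses drawn from the mixture $f_0$. Hoeffding's inequality and a union bound give $\E\max_{z\in\cU(x)}|f'(z)-f_0(z)|^2\le C\ln k/r$ at each example. Hence $\{\ell_{f_0}:f_0\in\cF\}$ has an empirical $L_2$ cover of radius $a\le1$ whose size has logarithm at most $Cd\ln k\ln(nk)/a^2$. Condition on $|S_j|=n$. Dudley's entropy integral, truncated at $n^{-1/2}$, and McDiarmid's inequality show that with probability at least $1-\delta/(2g)$,
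\[
\sup_{f_0\in\cF}|S_j[\ell_{f_0}]-R_j(f_0)|\le C\ln(2n)\sqrt{\frac{d\ln k\ln(nk)}n}+\sqrt{\frac{\ln(2g/\delta)}n}.
\]
Except with probability $ge^{-\rho m/8}\le\delta/2$, every group has $|S_j|\ge\rho m/2$, and the right side is then at most $\alpha$. So $\max_jR_j(f)\le\OPT_{\max}+4\alpha$.

The values of $f$ are multiples of $1/T$, so Lemma~\ref{lem:round} gives $\frac1T\sum_iR_j(\ind[f\ge i/T])=R_j(f)$. Finally, $\ell_{\ind[f\ge1/2]}\le2\ell_f$ pointwise.
\end{proof}

\subsection{The factor two is necessary}

\begin{thm}\label{thm:two}
Let $k\ge2$, $T\ge1$ and $\tau>0$. For every $m$ and every $(m,T)$-learner, there is an instance with two known disjoint groups, $|\cU(x)|\le k$ and $\vc(\cH)\le Ck\ln(2T)$ such that $\OPT_{\max}\le1/2+\tau$, but with probability at least $3/4$,
\[
\max_jR_j(\hat h)\ge1-2^{-k}-\tau .
\]
Consequently, for $\beta<2-2^{1-k}$ and small enough $\eps$, learning a $\beta$-multi-robust classifier for all classes of VC dimension at most $d$ requires $2^{\Omega(d/k)}$ ERM calls as $d\to\infty$.
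\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:hard} with $p=1/2$. Let the groups be the two label classes; in the construction these are fixed subsets of $\cX$. Since $a+b=1$, one of $a^k$ and $b^k$ is at most $2^{-k}$.
\end{proof}

\begin{rem}\label{rem:rerm}
In this construction every decoy has robust risk close to $1-2^{-k}\ge3/4$. One robust ERM call on a large sample would therefore return $h^*$, which is good on both groups. So simulating a robust ERM oracle also requires $2^{\Omega(d/k)}$ ERM calls.
\end{rem}

\section{Conclusion}

For binary labels and finite perturbation sets, replacing a robust ERM oracle by plain ERM costs nothing in accuracy or in worst-case sample complexity. The number of ERM calls needed over all VC classes is $\Theta(\ln k/\eps^2)$. With several groups, an oracle-efficient learner must either randomize or accept a factor of $2$.

We attain the optimal sample size and the optimal number of calls with two different learners. At constant confidence, the sample-optimal one exceeds the oracle lower bound by a factor of $O(\ln k\ln\ln k)$. Whether one learner can attain both bounds remains open.

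\appendix
\section{Supplementary Materials}\label{app}

\subsection{Proof of Lemma~\ref{lem:round}}
\begin{proof}
The classifier $\ind[f\ge\theta]$ makes a robust error on $(x,y)$ exactly when
\[
y=1\text{ and }\min_{z\in\cU(x)}f(z)<\theta,\qquad\text{or}\qquad y=0\text{ and }\max_{z\in\cU(x)}f(z)\ge\theta .
\]
In either case the set of such $\theta\in(0,1]$ has length $\ell_f(x,y)$. This proves the identity, and it follows that some $\theta$ has $R(\ind[f\ge\theta])\le R(f)$.

For fixed $f$, each of the two disjoint events above is a threshold event for one real random variable. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, the empirical and true robust risks of all candidates differ by at most $2\sqrt{\ln(4J/\delta)/(2n)}$, with probability at least $1-\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}
\begin{proof}
By Jensen's inequality, the Rademacher average of $\{\lambda_f\}$ on $\xi_1,\dots,\xi_s$ is at most the expected Rademacher average of $\{c_f\}$ on the points $(\xi_i,z_i)$, where $z_i\sim P^*_{\xi_i}$. So $\{\lambda_f\}$ has width $Cd$ by (F1). The triangle inequality gives width $Cd$ for $\cV_0$ and for $\{c_f-\lambda_f\}$. Contraction then gives it for $\{u_f\}$.

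In Algorithm~\ref{alg:fms}, (F3) gives for every example
\begin{equation}\label{eq:hedge}
\ell_{\frac1T\sum_th_t}(\xi)\le\frac1T\sum_t\E_{z\sim P^t_\xi}c_{h_t}(\xi,z)+\alpha .
\end{equation}
The hypothesis $h_t$ minimizes an affine objective over $\cH$, and hence over $\cF$. Its weighted error is therefore at most $A[\ell_{f^\circ}]$. Averaging \eqref{eq:hedge} over $A$ gives
\begin{equation}\label{eq:train}
A[\ell_{f_A}]\le A[\ell_{f^\circ}]+\alpha\le\OPT_\cF+2\alpha+\Delta(A).
\end{equation}

To define $P^*$, run the same recursion with $\cD$ in place of $A$, choosing each $h_t$ to be within $\alpha$ of the infimum. Put $P^*_\xi=\frac1T\sum_tP^t_\xi$. By \eqref{eq:hedge} for this run, every $f\in\cF$ satisfies
\[
\cD[\lambda_f]\ge\frac1T\sum_t\E_{\xi\sim\cD}\E_{z\sim P^t_\xi}c_{h_t}(\xi,z)-\alpha\ge\OPT_\cF-2\alpha .
\]
Hence $A[\lambda_{f_A}]\ge\OPT_\cF-2\alpha-\Delta(A)$, and subtracting this from \eqref{eq:train} bounds $A[B_{f_A}]$. The other claim follows from \eqref{eq:train} and $\cD[\lambda_{f_A}]\le A[\lambda_{f_A}]+\Delta(A)\le A[\ell_{f_A}]+\Delta(A)$.
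\end{proof}

\subsection{Proof of Lemma~\ref{lem:tail}}
\begin{proof}
The idea is to cover the adversary's strategies, and not the class $\cF$. Write $\gamma=\gamma_j$. On pairs $(\omega,i)$ with $i\in[K]$, define
\[
\chi_f(\omega,i)=\min\big\{1,\ (2u_f(\xi,z_i)/\gamma-1)_+\big\}.
\]
By contraction, $\cV=\{\chi_f:f\in\cF\}$ has width $v=Cd/\gamma^2\ge1$. Let $r=\lceil4096v\rceil$, so that $2\sqrt{v/r}\le1/32$. All distances below are in $\|\cdot\|_\cV$.

Fix $q\in(0,1]$. A \emph{strategy} consists of a set $I$ with $\mu(I)\ge q$ and a map $\zeta:I\to[K]$. Its law $Q$ is the law of $(\omega,\zeta(\omega))$ for $\omega\sim\mu(\cdot\mid I)$.

\emph{Step 1: the laws of the strategies have a $1/4$-net of size at most $2(25K/q)^r$.}
Draw a pool of $M=\lceil8rK/q\rceil$ independent pairs $(\omega,i)$, with $\omega\sim\mu$ and $i$ uniform in $[K]$. Fix a strategy, and say that a pair matches it if $\omega\in I$ and $i=\zeta(\omega)$. The expected number of matches is at least $8r$. By a Chernoff bound there are at least $r$ matches with probability at least $3/4$. Given their number, the matches are independent with law $Q$. By (F2) and Markov's inequality, the first $r$ of them are within $1/8$ of $Q$ with probability at least $3/4$.

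So, with probability at least $1/2$, some $r$-element subset of the pool is within $1/8$ of $Q$. Now take a family of laws with pairwise distances greater than $1/4$. Each subset is within $1/8$ of at most one of them. Taking expectations, the family has at most $2\binom Mr\le2(25K/q)^r$ members. A maximal such family is the required net.

\emph{Step 2: the sample represents every strategy in the net.}
Assume $nq\ge2r$. For a strategy $(I',\zeta')$ in the net, with law $Q'$, let $A'$ consist of the pairs $(\omega,\zeta'(\omega))$ for the points $\omega$ of $A$ that lie in $I'$. A Chernoff bound gives $|A'|\ge nq/2$ except with probability $e^{-nq/8}$. Given such a size, (F2) shows that $A'$ is within $1/4$ of $Q'$ except with probability $e^{-nq/32}$. Both properties hold for the whole net except with probability
\begin{equation}\label{eq:fail}
4(25K/q)^re^{-nq/32}.
\end{equation}

Suppose they hold, and let $f$ satisfy $\mu(B'_f\ge\gamma)\ge q$. Take $I=\{B'_f\ge\gamma\}$, and let $\zeta$ select a maximizing index. This strategy has $Q[\chi_f]=1$. Its nearest strategy in the net therefore has $A'[\chi_f]\ge1/2$. So $\chi_f>0$ on at least $nq/4$ pairs of $A'$. We have shown that for all $f\in\cF$,
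\begin{equation}\label{eq:imp}
\mu(B'_f\ge\gamma)\ge q\quad\Longrightarrow\quad A(B'_f>\gamma/2)\ge q/4 .
\end{equation}

\emph{Step 3: all values of $q$.}
Let $q_0=C_1\big(\frac{j+1}{4^j}+\frac{d\ln K}{n\gamma^2}+\frac sn\big)$ with $C_1\ge1$. Since $q_0\ge4^{-j}$ and $d/\gamma^2\le n4^{-j}$,
\[
r\ln(25K/q_0)\le\frac{Cd}{\gamma^2}(j+1+\ln K)\le\frac C{C_1}\,nq_0 ,
\]
where $C$ does not depend on $C_1$. For a large absolute constant $C_1$, the number $nq_0/64$ is thus at least each of $r\ln(25K/q_0)$, $r$ and $s+3$. For $q=2^iq_0\le1$ with $i\ge0$, the bound \eqref{eq:fail} is then at most $4e^{-2^i(s+3)}$. These bounds sum to at most $e^{-s}$.

Outside the failure events, consider any $f$ with $\mu(B'_f\ge\gamma)\ge q_0$. Choose $q=2^iq_0$ with $q\le\mu(B'_f\ge\gamma)<2q$. Then \eqref{eq:imp} gives $\mu(B'_f\ge\gamma)\le8A(B'_f>\gamma/2)$. For every other $f$, the left side is below $q_0$.
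\end{proof}

\subsection{Proof of Lemma~\ref{lem:bags}}
\begin{proof}
Write $f_b=f_{A_b}$ and $\eta=\ln k/(N\alpha)$. For each example $\xi$, define
\[
\pi_{b,\xi}(z)\propto\exp\Big(\eta\sum_{b'<b}u_{f_{b'}}(\xi,z)\Big)\ \text{ on }\cU(x),\qquad
\psi_b(\xi)=\frac1\eta\ln\E_{z\sim\pi_{b,\xi}}e^{\eta u_{f_b}(\xi,z)} .
\]
The product $\prod_be^{\eta\psi_b}$ telescopes to the average of $\exp(\eta\sum_bu_{f_b}(\xi,z))$ over $z\in\cU(x)$. This average is at least $e^{\eta N\Psi}/k$, where $\Psi=\Psi_{A_1,\dots,A_N}$. Hence
\begin{equation}\label{eq:tele}
\Psi\le\alpha+\frac1N\sum_b\psi_b .
\end{equation}
Fix $b$ and condition on the earlier bags. This fixes the distributions $\pi_{b,\xi}$ and leaves $A_b\sim\mu^n$.

\emph{Step 1: only heavy levels contribute to $\psi_b$.}
Let $K_j=\lceil4^je^{2\eta\gamma_j}\rceil$. Call level $j$ \emph{heavy} for $\xi$ if
\[
\pi_{b,\xi}\{z:u_{f_b}(\xi,z)\ge\gamma_j\}\ge1/K_j,
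\]
and let $H_j$ be the set of such $\xi$. Fix $\xi$. Let $a=2\gamma_j$ for the largest heavy $j$, and let $a=\alpha$ if no level is heavy. Every value $u_{f_b}(\xi,z)\ge a$ lies in $[\gamma_j,2\gamma_j)$ for some level $j$ that is not heavy. Using $e^x-1\le xe^x$,
\[
e^{\eta\psi_b(\xi)}\le e^{\eta a}+\sum_j\frac{e^{2\eta\gamma_j}-1}{K_j}\le e^{\eta a}+\sum_j\frac{2\eta\gamma_j}{4^j}\le e^{\eta a}+4\eta\alpha\le e^{\eta(a+4\alpha)} .
\]
Therefore
\begin{equation}\label{eq:heavy}
\mu[\psi_b]\le5\alpha+2\sum_j\gamma_j\,\mu(H_j).
\end{equation}

\emph{Step 2: a short list of perturbations detects a heavy level.}
Fix $j$ and attach a list to each example. If $K_j<k$, the list consists of $K_j$ independent draws from $\pi_{b,\xi}$. Otherwise it has length $k$ and contains all of $\cU(x)$. Let $\mu'$ be the law of $\xi\sim\mu$ together with its list. This law does not depend on $A_b$, and attaching independent lists to $A_b$ gives a sample from $(\mu')^n$.

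If $\xi\in H_j$, its list contains a point with $u_{f_b}\ge\gamma_j$ with probability at least $1-1/e$. Thus $\mu(H_j)\le2\mu'(B'_{f_b}\ge\gamma_j)$. Also $B'_f\le B_f$ for every $f$. Lemma~\ref{lem:tail} holds for all $f$ at once, so it applies to $f_b$. Integrating its tail bound over $s$ gives
\begin{equation}\label{eq:Hj}
\E\,\mu(H_j)\le16\,\E\,A_b(B_{f_b}>\gamma_j/2)+C\Big(\frac{j+1}{4^j}+\frac{d\ln\min\{K_j,k\}}{n\gamma_j^2}+\frac1n\Big).
\end{equation}

\emph{Step 3: summing over the levels.}
We have
\[
\ln\min\{K_j,k\}\le2(j+1)+\min\{2^{j+1}/N,1\}\ln k.
\]
Since $d/(n\gamma_j^2)\le4^{-j}$, the first summand is absorbed into the term $(j+1)4^{-j}$ of \eqref{eq:Hj}. After multiplying by $\gamma_j$ and summing, the second contributes
\[
\frac{d\ln k}{n\alpha}\sum_j\min\{2/N,2^{-j}\}\le C\,\frac{d\ln k\,\ln(2N)}{n\alpha N}\le C\alpha .
\]
Also $\sum_j\gamma_j(j+1)4^{-j}\le4\alpha$ and $\sum_j\gamma_j/n\le2\alpha$. By \eqref{eq:dyadic}, \eqref{eq:heavy} and \eqref{eq:Hj}, we obtain $\E\mu[\psi_b]\le128\,\E A_b[B_{f_b}]+C\alpha$. The bags are identically distributed, so \eqref{eq:tele} completes the proof.
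\end{proof}

\subsection{Proof of Lemma~\ref{lem:transfer}}
\begin{proof}
We first show that $\phi_{t-1}\le e\,\phi_t$ pointwise for $t>n$. A bag drawn from $\cD_t^n$ avoids the index $t$ with probability $\nu=(1-1/t)^n\ge1/e$, and in that case it has law $\cD_{t-1}^n$. So we may generate the bags as follows. Draw independent $A'_b\sim\cD_{t-1}^n$ and independent bits $I_b$ of mean $\nu$. Set $A_b=A'_b$ if $I_b=1$, and otherwise draw $A_b$ conditioned on using the index $t$. Since $u_f\ge0$,
\[
\Psi_{A_1,\dots,A_N}(\xi)\ge\max_{z\in\cU(x)}\frac1N\sum_bI_b\,u_{f_{A'_b}}(\xi,z).
\]
By Jensen's inequality, the expectation of the right side over the bits is at least $\nu\Psi_{A'_1,\dots,A'_N}(\xi)$. This proves the claim.

Now let $t$ range over $n+1,\dots,2n$. The variables $\cD[\phi_{t-1}]-\phi_{t-1}(\xi_t)$ are martingale differences in increasing order of $t$. Next, $\phi_t$ depends on the sample only through $\cD_t$. Given $\cD_t$ and $\xi_{t+1},\dots,\xi_{2n}$, the example $\xi_t$ has law $\cD_t$ by exchangeability. So the variables $\phi_t(\xi_t)-\cD_t[\phi_t]$ are martingale differences in decreasing order of $t$.

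Both sequences lie in $[-1,1]$. By Azuma's inequality, each has average at most $\sqrt{2\ln(1/\delta)/n}$ with probability at least $1-\delta$. Combining these two bounds with $\phi_{t-1}(\xi_t)\le e\,\phi_t(\xi_t)$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}\label{app:hard}
\begin{proof}
We draw the instance at random. The number $L$ of decoys will depend only on $k$ and $T$. We let a parameter $M$ tend to infinity with $k,T,p,m$ fixed. We may assume that the learner makes exactly $T$ calls and is defined on every sequence of answers.

Let $Z=[Mk]$. The space $\cX$ consists of $Z$ and of all pairs $(Z',y)$ with $Z'\subseteq Z$, $|Z'|=k$ and $y\in\cY$. Put $\cU(z)=\{z\}$ and $\cU((Z',y))=Z'$. Partition $Z$ uniformly at random into blocks $Z_1,\dots,Z_M$ of size $k$, and give the blocks independent uniform labels $y_i$. The distribution $\cD$ is uniform on the examples $((Z_i,y_i),y_i)$.

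Every hypothesis labels $(Z',y)$ by $y$. On $Z$ it is specified by its error vector in $\{0,1\}^Z$, which records where it differs from the block labels. The error vector $E^*$ of $h^*$ is constant on each block, with independent $\mathrm{Bernoulli}(p)$ values across blocks. Each of the $L$ decoys has an independent error vector with the law of $E\sim\mathrm{Bernoulli}(p)^Z$. The class $\cH$ consists of $h^*$ and the decoys. The oracle breaks ties in a fixed order, with $h^*$ last. The loss on any query equals a constant minus $\langle w,\text{error vector}\rangle$, for some $w\in\mathbb R^Z$ determined by the query, the partition and the labels.

\emph{Step 1: a decoy has a fair chance of competing with $h^*$.}
Fix the partition. We claim that for every $w$ there is $\theta(w)$ such that
\begin{equation}\label{eq:compete}
\Pr[\langle w,E^*\rangle>\theta(w)]\le\frac1{10T},\qquad\Pr[\langle w,E\rangle\ge\theta(w)]\ge q:=(2T)^{-Ck}.
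\end{equation}
Let $\theta$ be the largest number with $\Pr[\langle w,E^*\rangle\ge\theta]\ge1/(10T)$. This gives the first inequality. Let $p_i$ be the probability that $h^*$ errs on $Z_i$, conditionally on $\langle w,E^*\rangle\ge\theta$. Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies. Hence $\sum_i\mathrm{kl}(p_i\|p)\le\ln(10T)$.

Define a product law $Q$ on $\{0,1\}^Z$ as follows. For $z\in Z_i$, the coordinate is $\mathrm{Bernoulli}(p_i)$ if $p_i\in[1/8,7/8]$, and it is the constant $\ind[w_z>0]$ otherwise. A constant coordinate has relative entropy at most $\ln4$, and it occurs only when $\mathrm{kl}(p_i\|p)\ge1/32$, by Pinsker's inequality. Therefore
\[
\mathrm{KL}\big(Q\,\|\,\mathrm{Bernoulli}(p)^Z\big)\le45k\ln(10T),\qquad\E_Q\langle w,E\rangle\ge\sum_i\sum_{z\in Z_i}w_zp_i\ge\theta .
\]
Under $Q$, let $X=\langle w,E\rangle-\E_Q\langle w,E\rangle$. Its nonconstant summands are independent and have kurtosis at most $10$, so $\E X^4\le10(\E X^2)^2$. The H\"older and Cauchy--Schwarz inequalities give
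\[
\sqrt{\E X^2/10}\le\E|X|=2\E X_+\le2\sqrt{\E X^2\cdot Q(X\ge0)} .
\]
Thus $Q(X\ge0)\ge1/40$, which also holds if $X$ is identically zero. For any event $W$ and laws $P,Q$, data processing gives $Q(W)\ln(1/P(W))\le\mathrm{KL}(Q\|P)+\ln2$. Taking $W=\{\langle w,E\rangle\ge\theta\}$ proves \eqref{eq:compete}.

\emph{Step 2: the oracle hides $h^*$.}
Set $L=\lceil(10T/q)^2\rceil$, so that $\vc(\cH)\le\log_2(L+1)\le Ck\ln(2T)$. Fix the partition, the labels, the sample and the learner's coins. For each sequence of fewer than $T$ decoy indices, consider the query $w$ that the learner would make after receiving those decoys. This query is independent of all other decoys. By \eqref{eq:compete}, the probability that none of them reaches $\theta(w)$ is at most $e^{-q(L-T)}$. There are at most $L^T$ sequences, and $L^Te^{-q(L-T)}\le1/10$.

Consider the run in which the oracle minimizes over the decoys only. Its queries are independent of $E^*$. So $h^*$ exceeds $\theta(w)$ on one of them with probability at most $1/10$. With probability at least $4/5$, some decoy is therefore at least as good as $h^*$ on each query of this run. In that case the real run coincides with it.

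\emph{Step 3: what $T$ decoys reveal.}
Fix a sequence of $T$ decoy indices, and let $\hat h$ be the learner's output on receiving those decoys. The \emph{signature} of $z\in Z$ is the vector of values at $z$ of the distinct decoys in the sequence. In a block with label $y$, the signatures are independent with a common law $P_y$, a product of at most $T$ Bernoulli laws. Among the points of signature $s$ outside the sampled blocks, let $\varphi(s)$ be the fraction that $\hat h$ labels $1$, with $\varphi(s)=0$ if there are none. Put
\[
a=P_1[\varphi],\qquad b=1-P_0[\varphi].
\]
A direct computation gives $\sum_sP_1(s)^2/P_0(s)\le\kappa$. By Cauchy--Schwarz, $a^2\le\kappa P_0[\varphi^2]\le\kappa(1-b)$, and symmetrically $b^2\le\kappa(1-a)$. If $p=1/2$, then $P_0=P_1$ and $a+b=1$.

We claim that the fractions of positive and of negative blocks on which $\hat h$ is entirely correct are $a^k+o(1)$ and $b^k+o(1)$, in probability. To see this, first generate the labels and signatures on an $M\times k$ array of slots, and choose the sampled rows. Then name the slots by a uniformly random bijection with $Z$. Condition on the array, the sampled rows and the names in them, the signature of every name, and the learner's coins. This determines $\hat h$ and $\varphi$. The remaining names are still matched to the remaining slots by independent uniform bijections, one for each signature.

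By the law of large numbers, the empirical law of the rows $(y,s_1,\dots,s_k)$ converges to $\frac12\prod_iP_y(s_i)$. In particular, each signature occurs $\Omega(M)$ times with probability $1-o(1)$. On any $2k$ unsampled slots, the values of $\hat h$ are then within total variation distance $o(1)$ of independent bits with means $\varphi(s)$. Chebyshev's inequality now proves the claim, since at most $m$ rows are sampled.

The number $L^T$ of sequences does not depend on $M$. So the claim holds for all sequences at once, and in particular for the run with decoys only.

\emph{Step 4: fixing the instance.}
Property (i) holds with probability $1-o(1)$ by the law of large numbers. By Steps 2 and 3, for large $M$, property (i) and the event in (ii) hold together with probability at least $3/4$. Hence some fixed instance gives them conditional probability at least $3/4$. That instance satisfies both (i) and (ii).
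\end{proof}

\end{document}
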